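\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{D_{\mathrm{KL}}}
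\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\CKL}{C_{\mathrm{KL}}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Mst}{\mathfrak{M}^{\mathsf{st}}}
\newcommand{\Mad}{\mathfrak{M}^{\mathsf{ad}}}
\newcommand{\Rst}{\mathfrak{R}^{\mathsf{st}}}
\newcommand{\Rgad}{\mathfrak{R}^{\mathsf{ad}}}
\newcommand{\oM}{\overline{M}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Price of a Changing Environment:\\ Local Privacy, Adversarial Contexts, and Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hybrid decision making, an adversary moves the environment within an unknown constraint set. Bounds based on the Decision-Estimation Coefficient do not distinguish this adversary from one that never moves. We determine what change costs in three central settings, and find three different answers.

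For locally private learning from contaminated or smoothed data on a domain $\cX$, the cost is quadratic. Every task solvable in $T$ stationary rounds is solvable against an adaptive adversary, with the same corruption budget, in $O(T^2\log|\cX|)$ rounds. This is optimal for the general class of pointwise constraints. For locally private contextual bandits, the cost is exponential, even with two arms and oblivious contexts. For contaminated bandit feedback, the cost is unbounded. Some tasks take $T$ rounds under Huber contamination at a constant rate, yet arbitrarily many under adaptive contamination at rate $O(1/\sqrt T)$, and this threshold is sharp.
\end{abstract}

\section{Introduction}

The Decision-Estimation Coefficient (DEC) of \citet{FKQR,FGH} measures how hard it is to explore an unknown environment that stays fixed. \citet{CR} extended this theory to \emph{hybrid} Decision Making with Structured Observations (hybrid DMSO). There, an adversary commits to a constraint set from a known class $\mathscr P$, and may choose a new model from that set in every round. Contamination, smoothness and adversarial contexts are constraints of this kind, and each can be combined with local differential privacy (LDP).

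Their lower bounds use stationary adversaries, and their upper bounds hold against adaptive ones. The two differ by a factor $\log|\mathscr P|$ in sample size. At the level of the DEC, change is therefore free. However, $\log|\mathscr P|$ is large for nonparametric classes: for arbitrary distributions on $n$-bit strings it is exponential in $n$, even after discretization. The same factor appears in the stationary theory as a cost of estimation. The DEC bounds thus leave open the most basic question about the hybrid model.

\begin{quote}\emph{If a problem can be solved in $T$ rounds in every stationary environment, how many rounds are needed when the environment changes?}\end{quote}

\subsection{Contributions}

We answer this question by comparing the minimax risks directly.
\begin{itemize}
\item \textbf{Corrupted private data.} We prove that adaptive and stationary adversaries are polynomially equivalent under LDP, for every bounded loss and every \emph{pointwise} constraint. This covers Huber and total variation contamination, Massart noise, and smoothness with an unknown base measure. The blow-up is optimal in both $T$ and the domain size. A corollary is a DEC upper bound with no dependence on $|\mathscr P|$ and no growth condition (Section~\ref{sec:pointwise}).
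\item \textbf{Adversarial contexts.} We give a contextual bandit problem that is easy under privacy alone and under adversarial contexts alone, but exponentially hard under both. Assuming pseudorandom functions, a subclass is statistically easy but computationally hard, although its stationary version is solvable in polynomial time (Section~\ref{sec:contexts}).
\item \textbf{Contaminated interaction.} We show that the complexity of robust DMSO is not bounded by any function of the complexity under Huber contamination, even with binary observations. We also find the contamination rate at which this failure begins (Section~\ref{sec:robust}).
\end{itemize}

\subsection{Related work}

\paragraph{DECs for changing environments.}
\citet{FRSS} treat a fully adversarial environment. \citet{CR} and \citet{AK} allow an unknown constraint, and pay for the log-cardinality or log-covering number of the constraint class. For i.i.d.\ data, this cost can be replaced by a KL radius using mirror descent \citep{Feldman,CR}. That argument needs a fixed distribution that generates the data. Corollary~\ref{cor:dec} obtains a KL-radius bound without one.

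\paragraph{Adaptive and oblivious statistical adversaries.}
\citet{BLMT} and \citet{BV} prove that an adversary who sees a dataset before corrupting it is equivalent to one who corrupts the distribution. The former covers statistical query algorithms and additive noise. The latter covers all algorithms, at a cost polynomial in the sample size and the log domain size. Some cost is unavoidable \citep{CHLLN,LBK}. In these works the corruption is complete before the algorithm starts. Our adversary does not see future samples, but it watches the algorithm and corrupts afresh after every query. Subsampling, the remedy of \citet{BV}, does not help here, because an interactive learner cannot return to an earlier environment with a later question. In property testing, \citet{KRV} separate online from offline adversaries that erase entries of the input.

\paragraph{Private contextual bandits and constrained online learning.}
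Regret bounds under LDP are known for linear, Lipschitz and tabular classes \citep{CR,CLRS,Richard}. In particular, \citet{CR} show that the DEC for stochastic contexts also controls adversarial contexts, up to the metric entropy of the class. \citet{BSR} characterize online learnability under distributional constraints when the data are observed directly.

\paragraph{Sources of the techniques.}
Our equivalence passes to a Bayesian problem by minimax duality and then counts information, following \citet{RVR,BDKP}. Its auxiliary observer is a sequential version of the pinning lemma \citep{Montanari,RT}; correlation rounding is also used by \citet{BV}. The construction in Section~\ref{sec:contexts} combines ideas from masked parities \citep{KLNRS} and from the one-way sequences of \citet{Blum}, which \citet{Bun} applied to central privacy. Our main separation needs no computational assumption. Section~\ref{sec:robust} uses the transform of \citet{Rosenblatt} and a closure argument on expanders of the kind used in proof complexity \citep{AR}.

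\section{Overview of Results}

\subsection{Stationary and changing environments}

A \emph{model} $M$ maps each decision $\pi\in\Pi$ to a distribution $M(\pi)$ on a data space $\cZ$. Both sets are finite. A problem consists of convex sets of models $\{\cP_\mu\}_{\mu\in\cD}$ and a loss $L(\mu,\pi)\in[0,1]$. The environment secretly fixes $\mu\in\cD$. Then, for $t=1,\dots,T$:
\begin{itemize}
\item The environment picks $M^t\in\cP_\mu$. It may use its own coins and the history $\cH_{t-1}$ of the learner's decisions, channels and observations.
\item At the same time, the learner picks $\pi_t$ and an $\alpha$-DP channel $Q_t$, meaning that $Q_t(\cdot|z)\le e^\alpha Q_t(\cdot|z')$ for all $z,z'$.
\item A point $z_t\sim M^t(\pi_t)$ is drawn, and the learner sees $o_t\sim Q_t(\cdot|z_t)$.
\end{itemize}
Such a learner is called $\alpha$-LDP, and we assume $\alpha\in(0,1]$ throughout. A general environment is called \emph{adaptive}. It is \emph{oblivious} if it ignores the history, and \emph{stationary} if $M^1=\dots=M^T$.

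After $T$ rounds the learner outputs $\hat\pi$. We write $\Mst_T$ and $\Mad_T$ for the minimax values of $\E L(\mu,\hat\pi)$ against stationary and adaptive environments. For no-regret learning, fix a reward $R(z,\pi)\in[0,1]$ and a comparator class $\Pi^\star\subseteq\Pi$, and let $V^M(\pi)=\E_{z\sim M(\pi)}R(z,\pi)$. We write $\Rst_T$ and $\Rgad_T$ for the minimax values of the average pseudo-regret
\[
\max_{\pi^\star\in\Pi^\star}\ \frac1T\,\E\sum_{t=1}^T\big(V^{M^t}(\pi^\star)-V^{M^t}(\pi_t)\big).
\]
Finally, $\Rad(a)$ is the distribution on $\{\pm1\}$ with mean $a$.

\subsection{Corrupted private data}

Suppose that each user has a latent type in a set $\cX$, drawn from an unknown but fixed distribution $\mu$. A constraint is pointwise if the adversary alters or reweights each type separately, subject to an average budget.

\begin{theorem}[Quadratic price; informal]
For pointwise constraints of bounded width, whatever can be achieved in $T$ stationary rounds can be achieved, up to a small constant error, in $O(\alpha^2T^2\log|\cX|)$ rounds against an adaptive adversary. For some problems this many rounds are necessary.
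\end{theorem}

\subsection{Adversarial contexts}

An adversary who chooses contexts may concentrate on any part of the population at any time. Under privacy, this freedom is far more damaging than bounded reweighting.

\begin{theorem}[Exponential price; informal]
There are two-armed contextual bandit problems with $O(k^2)$-bit contexts whose LDP regret is $\tilde O(k^2\sqrt T/\alpha)$ for i.i.d.\ contexts and $\Omega(\min\{T,\sqrt{2^kT}/\alpha\})$ for oblivious contexts.
\end{theorem}

\subsection{Robust decision making}

In robust DMSO, the adversary contaminates the outcome of each decision separately. Privacy plays no role in the last result.

\begin{theorem}[Unbounded price; informal]
Consider Bernoulli bandits with success probabilities in $[\frac14,\frac34]$. Every $T$-round algorithm tolerates adaptive contamination at rate $c/\sqrt T$. At rate $C/\sqrt T$, a task can require arbitrarily many rounds, even if $T$ rounds suffice under Huber contamination at a constant rate.
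\end{theorem}

\section{Locally Private Learning under Pointwise Constraints}\label{sec:pointwise}

Let $\cX$ be a finite set of types and $\cD\subseteq\Delta(\cX)$. The KL radius of $\cD$ is
\[
\CKL=\inf_{\nu\in\Delta(\cX)}\sup_{\mu\in\cD}\KL(\mu\|\nu)\le\log|\cX|.
\]
For $B\ge1$, a \emph{move} is a pair $(K,c)$. Here $K$ maps each $\pi$ to a nonnegative measure on $\cZ$ of mass at most $B$, and $c\in[-B,B]$ is a \emph{charge}.

\begin{definition}[Pointwise constraints]\label{def:pointwise}
The sets $\{\cP_\mu\}_{\mu\in\cD}$ are pointwise of width $B$ if there are nonempty convex sets of moves $(\cK_x)_{x\in\cX}$ such that, for every $\mu\in\cD$:

(1) $\cP_\mu=\big\{\sum_x\mu(x)K_x:\ (K_x,c_x)\in\cK_x \text{ for all }x,\ \sum_x\mu(x)c_x=0\big\}$.

(2) For every choice of $(K_x,c_x)\in\cK_x$, there is $\tM\in\cP_\mu$ with
\[
\max_\pi\Big\|\tM(\pi)-\sum_x\mu(x)K_x(\pi)\Big\|_1\le2\Big|\sum_x\mu(x)c_x\Big|.
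\]
\end{definition}

Condition (2) says that a small violation of the budget can be repaired by a small change.

\begin{example}\label{ex:pointwise}
Let $M_x$ be a known model for each type $x$. In a statistical task, $\cX=\cZ$ and $M_x$ is the point mass at $x$. The following constraints are pointwise (Appendix~\ref{app:examples}).

(a) \emph{Huber contamination}: $\cP_\mu=\{(1-\beta)\sum_x\mu(x)M_x+\beta M':M'\text{ arbitrary}\}$, with $B=1$. More generally, each type may be assigned any convex set of models, as in Massart noise.

(b) \emph{Total variation contamination}: $\cP_\mu=\{M\in\Delta(\cZ):\TV(M,\mu)\le\beta\}$, with $B=1$.

(c) \emph{Smoothness with unknown base measure}: $\cP_\mu=\{\sum_x\nu(x)M_x:\nu\in\Delta(\cX),\ \nu\le\mu/\sigma\}$, with $B=1/\sigma$.
\end{example}

\subsection{Equivalence of adaptive and stationary adversaries}

\begin{theorem}[Upper bound]\label{thm:upper}
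Suppose that the constraints are pointwise of width $B$, and let $\eps_N=B\big(\CKL/(\alpha^2N)\big)^{1/4}$. For all $T,N\ge1$,
\begin{align*}
\Mad_N&\le\Mst_T+13\,\alpha\sqrt T\,\eps_N,\\
\Rgad_N&\le\Rst_T+(13\,\alpha\sqrt T+8)\,\eps_N+4\sqrt{T\log|\Pi^\star|/N}.
\end{align*}
In particular, $\Mad_N\le\Mst_T+\delta$ once $N\ge(13B/\delta)^4\alpha^2T^2\log|\cX|$.
\end{theorem}

The constraint sets on the two sides are identical, so no part of the contamination rate or smoothness parameter is given up. Nothing is assumed about the class $\cD$, and the loss need only be bounded. The dependence on $T$, $\alpha$ and $|\cX|$ cannot be improved.

\begin{theorem}[Lower bound]\label{thm:tight}
There are universal constants $C,c>0$ such that the following holds for all integers $k\ge1$ and $|\cZ|\ge Ck^2$. Some binary testing problem has pointwise constraints of width $1$ with $|\cZ|+1$ types, and satisfies
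\[
\Mst_T\le0.1\quad\text{for }T\ge Ck/\alpha^2,\qquad
\Mad_N\ge0.45\quad\text{for }N\le ck^2\log|\cZ|/\alpha^2.
\]
\end{theorem}

\subsection{Implication: a DEC bound that does not count constraints}

A \emph{query} is a pair $a=(\pi,S)\in\cA:=\Pi\times2^{\cZ}$. Write $M[a]=M(\pi)(S)$ and $\|M\|_q^2=\E_{a\sim q}M[a]^2$. For private channels, the hybrid DEC of \citet{CR} takes the following form, up to rescaling $\eps$:
\[
\dec_\eps=\sup_{\oM}\ \inf_{p\in\Delta(\Pi),\,q\in\Delta(\cA)}\ \sup_{\mu\in\cD,\,M\in\cP_\mu}\big\{\E_{\pi\sim p}L(\mu,\pi):\|M-\oM\|_q\le\eps\big\}.
\]
Here $\oM$ ranges over the convex hull of $\bigcup_\mu\cP_\mu$, and an empty supremum is zero.

\begin{corollary}\label{cor:dec}
For pointwise constraints, every $T\ge1$ and every $\delta\in(0,1)$,
\[
\dec_{\delta/(\alpha\sqrt{2T})}-\delta\ \le\ \Mst_T\ \le\ \Mad_T\ \le\ \dec_{9\eps_T/\sqrt\delta}+\delta .
\]
\end{corollary}

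\paragraph{Key ingredient for the upper bounds.}
Let $\kappa=1-e^{-\alpha}$. The learner can ask a query $a=(\pi,S)$ through the $\alpha$-DP channel $z\mapsto\Rad(\kappa\one\{z\in S\})$, and then observes $\Rad(\kappa M^t[a])$. The next lemma shows that the Bayesian forecast of $M^t$ is close, on the queries that it selects, to a legitimate stationary environment. The forecast need not be close to $M^t$ itself.

\begin{lemma}[Stationary surrogates]\label{lem:key}
Suppose that the constraints are pointwise. Let $\omega$ be drawn from a finitely supported prior, and let it specify $\mu\in\cD$, a deterministic adaptive environment for $\cP_\mu$, and a label $J$ in a finite set $\mathcal J$. Fix any map $\oM\mapsto q(\oM)\in\Delta(\cA)$. In round $t$, let the learner compute $\oM^t=\E[M^t|\cH_{t-1}]$ and ask $a_t\sim q_t:=q(\oM^t)$. Then there are random models $\tM^t\in\cP_\mu$ such that
\begin{align}
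\Big(\frac1N\sum_{t=1}^N\E\|\tM^t-\oM^t\|_{q_t}^2\Big)^{1/2}&\le9\eps_N+\sqrt{\frac{8\log|\mathcal J|}{\alpha^2N}},\label{eq:key1}\\
\frac1N\sum_{t=1}^N\E\max_\pi\big\|\E[\tM^t(\pi)-M^t(\pi)\mid J,\cH_{t-1}]\big\|_1&\le4\eps_N.\label{eq:key2}
\end{align}
\end{lemma}

The usual argument bounds the learner's total information about $\mu$. This fails here, because the adversary can use its budget to transmit irrelevant bits of $\mu$ for about $\log|\cD|$ rounds. We instead introduce, in the analysis only, an observer who can also query the clean distribution. We show that the observer's queries soon become uninformative, and that the learner then keeps pace with the observer. The proofs are in Appendix~\ref{app:pointwise}.

\section{Contextual Bandits with Adversarial Contexts}\label{sec:contexts}

We use the protocol of \citet[Section 5.5]{CR}. In round $t$, the learner picks a policy $\pi_t:\cC\to\{0,1\}$ and an $\alpha$-DP channel. A user with context $x^t\in\cC$ plays $a_t=\pi_t(x^t)$, receives $r_t\sim\Rad(f(x^t,a_t))$, and passes $(x^t,a_t,r_t)$ through the channel. The function $f$ lies in a known class, and $\Reg(T)=\sum_t\big(\max_af(x^t,a)-f(x^t,a_t)\big)$.

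\begin{theorem}\label{thm:contexts}
For every $k\ge1$, there is a class $\cF_k$ of functions $\cC\times\{0,1\}\to\{0,1\}$, with $\log|\cC|=O(k^2)$ and $\log|\cF_k|=O(k^22^k)$, such that for all $T\ge1$:

(1) A polynomial-time $\alpha$-LDP algorithm has $\E\Reg(T)=O(k^2\sqrt{T\log(2T)}/\alpha)$ for i.i.d.\ contexts from any unknown distribution.

(2) A non-private algorithm has $\E\Reg(T)=O(\sqrt{kT})$ for adaptive contexts.

(3) For every $\alpha$-LDP algorithm, some $f\in\cF_k$ and some fixed sequence of contexts give
\[
\E\Reg(T)\ge\frac1{30}\min\Big\{T,\frac{\sqrt{2^kT}}{\alpha}\Big\}.
\]
\end{theorem}

Part (3) has order $\sqrt{T\log|\cF_k|}/(\alpha k)$ for large $T$. The entropy of the function class, which appears in the upper bound of \citet{CR}, is thus needed for adversarial contexts in a problem where stochastic contexts do not need it. Bounded reweighting cannot cause this gap. Taking the type to be a context together with its two mean rewards, Theorem~\ref{thm:upper} gives average regret $\delta$ for adaptive $\sigma$-smooth contexts within $\mathrm{poly}(k,1/\sigma,1/\alpha,1/\delta)$ rounds.

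\paragraph{Construction.}
Let $m=4k+10$, let $\F$ be the field with $2^{2m}$ elements, and fix a surjective $\F_2$-linear map $h:\F\to\F_2^m$. Consider the binary tree with leaves $i\in\{0,1\}^k$, whose internal nodes $v$ are the shorter strings. An instance consists of a secret $\theta\in\F_2^m$, a key $s_v\in\F$ for each node, and nonces $u_{ij}\in\F$ and $w_i\in\F_2^m$. Leaf $i$ has one \emph{record} $\rho_i=(x_i,y_i)$, with $x_i=(i,\gamma_{i1},\dots,\gamma_{ik},w_i)$ and $y_i=\langle\theta,w_i\rangle\in\F_2$. Writing $v=i_1\cdots i_{j-1}$, the blocks are
\[
\gamma_{ij}=\begin{cases}\big(u_{ij},\ \theta+h(u_{ij}s_v)\big)&\text{if }i_j=0\quad\text{(a ciphertext)},\\ (s_v,\ 0)&\text{if }i_j=1\quad\text{(a key)}.\end{cases}
\]
The space $\cC$ contains all strings of this format and a null context $\bot$. We set $f(x,a)=1$ if $(x,a)$ is a record, and $f(x,a)=0$ otherwise.

Under a fixed distribution, either the mass of the records is concentrated on one leaf, which can be memorized, or some node has mass in both subtrees. In the second case, the learner reads the key from the right subtree and asks users from the left subtree to decrypt. When the leaves arrive from left to right, however, each key arrives after the last ciphertext that it opens. Privacy has prevented the learner from storing those ciphertexts.

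\paragraph{Efficient algorithms.}
\citet{CR} leave computational efficiency open. The construction shows that efficiency in stationary environments does not transfer to changing ones, even when $\log|\mathscr P|$ is small. Below, a polynomial-time learner outputs its policies and channels as circuits.

\begin{corollary}\label{cor:crypto}
Let $\alpha=1$ and assume that pseudorandom functions exist. There are subclasses $\cF_k'\subseteq\cF_k$ with $\log|\cF'_k|=O(k)$ such that:

(1) Some LDP learner has average regret at most $\delta$ for adaptive contexts after $\mathrm{poly}(k/\delta)$ rounds.

(2) For every polynomial-time LDP learner, every polynomial $T=T(k)$ and all large $k$, some $f\in\cF_k'$ and some fixed context sequence give $\E\Reg(T)\ge T/30$.
\end{corollary}

The proofs are in Appendix~\ref{app:contexts}.

\section{Robust Decision Making}\label{sec:robust}

We now consider robust DMSO \citep[Section 2.4]{CR} with binary observations. A model is a vector of means $M_e\in[-\frac12,\frac12]$, one for each arm $e$. Before round $t$, the adversary uses the history to choose $c^t_e\in[-1,1]$ for every arm. Pulling $e$ returns
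\[
o_t\sim\Rad\big((1-\beta)M_e+\beta c_e^t\big).
\]
\emph{Huber contamination} is the stationary case $c^1=c^2=\cdots$.

\begin{theorem}\label{thm:robust}
(1) For any loss in $[0,1]$ and any $T$-round algorithm, adaptive contamination at rate $\beta$ increases the risk by at most $\beta\sqrt{3T/2}$.

(2) For all integers $d\ge4$ and $n\ge10^6d^4$, there are disjoint classes $\cM_{+},\cM_{-}$ on $2n$ arms with the following properties.
\begin{itemize}
\item[(a)] Under Huber contamination at any rate $\beta\le10^{-3}$, the classes can be distinguished with error probability $\delta\in(0,\frac12)$ using $O(d\log(1/\delta))$ non-adaptive pulls.
\item[(b)] Under adaptive contamination at any rate $\beta\ge2/\sqrt d$, every algorithm with at most $n/(200d^4)$ pulls has worst-case error probability at least $0.48$.
\end{itemize}
\end{theorem}

Take $d\asymp T$ and let $n\to\infty$. The theorem then says that tolerance to Huber contamination guarantees nothing against an adaptive adversary, beyond the rate of order $1/\sqrt T$ that every algorithm tolerates. No sample budget depending only on $T$ restores the guarantee. In contrast, for non-interactive sampling on a finite domain the two contamination models are polynomially equivalent \citep{BLMT}.

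\paragraph{Construction.}
There are $n$ \emph{variable} arms $i$ and $n$ \emph{check} arms $j$. Each check has a set $\Gamma(j)$ of $d$ variables, with signs $s_{ij}\in\{\pm1\}$. The graph and the signs are known to the learner. For $b\in\{\pm1\}$, define
\[
\Psi(M)=\frac1{nd}\sum_j\sum_{i\in\Gamma(j)}s_{ij}M_iM_j,\qquad
\cM_b=\Big\{M\in[-\tfrac12,\tfrac12]^{2n}:\ b\,\Psi(M)\ge\frac1{200\sqrt d}\Big\}.
\]
A stationary adversary must disturb all $nd$ edges at once, so its effects at each arm largely cancel. An adaptive adversary only has to handle the subgraph that the learner explores. In an expander, that subgraph is very sparse. The proof is in Appendix~\ref{app:robust}.

\section{Conclusion}

The price of change depends on what the adversary controls and on what the learner observes. It is quadratic for pointwise corruption of private data, can be exponential for private contextual bandits, and is unbounded for contaminated bandit feedback.

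Some questions remain. The learner in Theorem~\ref{thm:upper} comes from a minimax argument and is not efficient; Corollary~\ref{cor:crypto} shows that this is unavoidable in general. Its regret guarantee concerns pseudo-regret only. We do not know the optimal dependence on $B$ and $\delta$. We also do not know whether the full blow-up in Theorem~\ref{thm:tight} occurs for Huber contamination of private data.

\begin{thebibliography}{99}\small
\bibitem[Alekhnovich and Razborov(2001)]{AR} M.~Alekhnovich and A.~Razborov. Lower bounds for polynomial calculus: non-binomial case. \emph{FOCS}, 2001.
\bibitem[Appel and Kosoy(2025)]{AK} A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem[Auer et al.(2002)]{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Blanc et al.(2022)]{BLMT} G.~Blanc, J.~Lange, A.~Malik, and L.-Y.~Tan. On the power of adaptivity in statistical adversaries. \emph{COLT}, 2022. arXiv:2111.10352.
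\bibitem[Blanc and Valiant(2025)]{BV} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}, 2025. arXiv:2410.13548.
\bibitem[Blanchard et al.(2026)]{BSR} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
\bibitem[Blum(1994)]{Blum} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 1994.
\bibitem[Bubeck et al.(2015)]{BDKP} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem[Bun(2020)]{Bun} M.~Bun. A computational separation between private learning and online learning. \emph{NeurIPS}, 2020.
\bibitem[Canonne et al.(2023)]{CHLLN} C.~Canonne, S.~Hopkins, J.~Li, A.~Liu, and S.~Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{FOCS}, 2023.
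\bibitem[Chen et al.(2025)]{CLRS} F.~Chen, J.~Li, A.~Rakhlin, and D.~Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.
\bibitem[Chen and Rakhlin(2025)]{CR} F.~Chen and A.~Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv preprint, January 2025.
\bibitem[Fan(1953)]{Fan} K.~Fan. Minimax theorems. \emph{PNAS}, 1953.
\bibitem[Feldman(2017)]{Feldman} V.~Feldman. A general characterization of the statistical query complexity. \emph{COLT}, 2017.
\bibitem[Foster et al.(2021)]{FKQR} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et al.(2022)]{FRSS} D.~Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
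\bibitem[Foster et al.(2023)]{FGH} D.~Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.
\bibitem[Kalemaj et al.(2022)]{KRV} I.~Kalemaj, S.~Raskhodnikova, and N.~Varma. Sublinear-time computation in the presence of online erasures. \emph{ITCS}, 2022.
\bibitem[Kasiviswanathan et al.(2011)]{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\bibitem[Lechner et al.(2025)]{LBK} T.~Lechner, A.~Bie, and G.~Kamath. On the learnability of distribution classes with adaptive adversaries. \emph{ICML}, 2025.
\bibitem[Montanari(2008)]{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem[Raghavendra and Tan(2012)]{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
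\bibitem[Richard(2026)]{Richard} H.~Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.
\bibitem[Rosenblatt(1952)]{Rosenblatt} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 1952.
\bibitem[Russo and Van Roy(2016)]{RVR} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\end{thebibliography}

\appendix

\section{Technical Tools}

For $\ell:\cZ\to[0,1]$, the binary channel $z\mapsto\Rad(\kappa\ell(z))$ is $\alpha$-DP. Since $\alpha\le1$, we have $\kappa\ge\alpha/2$, $\kappa^2\le1/2$ and $e^\alpha-1\le2\alpha$. Pinsker's inequality and the bound $\KL\le D_{\chi^2}$ give
\begin{equation}\label{eq:rad}
\frac{(a-b)^2}2\le\KL\big(\Rad(a)\|\Rad(b)\big)\le\frac{(a-b)^2}{1-b^2}.
\end{equation}

\begin{lemma}[Strong data processing; {\citealp[Section 5.1]{CR}}]\label{lem:sdpi}
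For every $\alpha$-DP channel $Q$, there is a distribution over functions $\ell:\cZ\to[0,1]$ such that, for all $P,P'\in\Delta(\cZ)$,
\[
\KL(Q\circ P\|Q\circ P')\le D_{\chi^2}(Q\circ P\|Q\circ P')\le(e^\alpha-1)^2\,\E_\ell(\E_P\ell-\E_{P'}\ell)^2 .
\]
In particular, both divergences are at most $4\alpha^2\TV(P,P')^2$.
\end{lemma}

Write $\PP^{M,\Alg}$ for the law of the transcript and output of $\Alg$ in the stationary environment $M$.

\begin{lemma}\label{lem:sim}
For every $T$-round $\alpha$-LDP algorithm $\Alg$ and every model $\oM$, there is $q\in\Delta(\cA)$ such that
\[
\TV(\PP^{M,\Alg},\PP^{\oM,\Alg})\le\alpha\sqrt{2T}\,\|M-\oM\|_q\qquad\text{for all models }M.
\]
The $\Pi$-marginal of $q$ is the law of $\pi_t$ under $\PP^{\oM,\Alg}$, with $t$ uniform in $[T]$.
\end{lemma}

\begin{proof}
Run $\Alg$ on $\oM$ and pick $t$ uniformly. Draw $\ell$ from the distribution that Lemma~\ref{lem:sdpi} assigns to $Q_t$, and draw $u$ uniformly from $[0,1]$. Let $q$ be the law of $(\pi_t,\{\ell>u\})$. Since $\ell=\E_u\one\{\ell>u\}$, the chain rule and Jensen's inequality give $\KL(\PP^{\oM,\Alg}\|\PP^{M,\Alg})\le4\alpha^2T\|M-\oM\|_q^2$. Now apply Pinsker's inequality.
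\end{proof}

\begin{lemma}[Minimax theorem; \citealp{Fan}]\label{lem:minimax}
Let $g$ be bounded on $\mathcal S\times\Omega$, with $\mathcal S$ finite. Then
\[
\min_{p\in\Delta(\mathcal S)}\sup_{\omega\in\Omega}\E_{s\sim p}\,g(s,\omega)=\sup_\lambda\min_{s\in\mathcal S}\E_{\omega\sim\lambda}\,g(s,\omega),
\]
where $\lambda$ ranges over finitely supported distributions on $\Omega$.
\end{lemma}

\section{Proofs from Section~\ref{sec:pointwise}}\label{app:pointwise}

\subsection{Proof of Lemma~\ref{lem:key}}

All random variables in this proof take finitely many values. For each $\omega$ and each history, fix moves $(K^t_x,c^t_x)\in\cK_x$ with $M^t=\sum_x\mu(x)K_x^t$ and $\sum_x\mu(x)c_x^t=0$.

\paragraph{The observer.}
We define auxiliary signs $y_1,\dots,y_N$ recursively. Let $Y_t=(J,y_1,\dots,y_t)$ and $\cG_t=(\cH_t,Y_t)$. Given $\cG_{t-1}$, choose $g_t$ attaining
\[
v_t:=\max_{g:\cX\to[-1,1]}\Var\big(\langle\mu,g\rangle\mid\cG_{t-1}\big),
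\]
and draw $y_t\sim\Rad(\kappa\langle\mu,g_t\rangle)$ with fresh randomness. Neither the learner nor the environment sees $y_t$. Also let $\mathbf x\sim\mu$ be a type that is independent of everything else given $\omega$. Put $\bar v=\frac1N\sum_t\E v_t$.

\paragraph{Step 1: the observer's variance is small.}
Given $(\omega,\cG_{t-1})$, the variables $y_t$ and $g_t(\mathbf x)$ are independent, with means $\kappa\langle\mu,g_t\rangle$ and $\langle\mu,g_t\rangle$. Hence their covariance given $\cG_{t-1}$ is $\kappa v_t$. Since $|g_t|\le1$, Cauchy--Schwarz gives
\[
\Var\big(\E[y_t\mid\mathbf x,\cG_{t-1}]\mid\cG_{t-1}\big)\ge\kappa^2v_t^2 .
\]
By \eqref{eq:rad}, $I(\mathbf x;y_t|\cG_{t-1})\ge\frac12\kappa^2\E v_t^2$. By the chain rule and data processing,
\[
\sum_tI(\mathbf x;y_t|\cG_{t-1})\le I(\mathbf x;\cG_N)\le I(\mathbf x;\omega)\le\CKL .
\]
Therefore $\bar v^2\le2\CKL/(\kappa^2N)\le8\CKL/(\alpha^2N)$, that is,
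\begin{equation}\label{eq:vbar}
B\sqrt{\bar v}\le8^{1/4}\eps_N .
\end{equation}

\paragraph{Step 2: the learner keeps pace with the observer.}
Let $\hM^t=\E[M^t|\cG_{t-1}]$. With $\Ent$ denoting Shannon entropy, consider the observer's advantage
\[
\Phi_t=\Ent(\omega|\cH_t)-\Ent(\omega|\cG_t)\ge0 .
\]
It satisfies $\Phi_0\le\log|\mathcal J|$. Given $\cH_{t-1}$, the query $a_t$ is independent of $(\omega,Y_t)$. Given $(\omega,\cH_{t-1},a_t)$, the observation $o_t$ is independent of $Y_t$. These two facts give
\begin{align*}
\Ent(\omega|\cH_{t-1})-\Ent(\omega|\cH_t)&=I(\omega,Y_{t-1};o_t\mid\cH_{t-1},a_t)\\
&=I(Y_{t-1};o_t\mid\cH_{t-1},a_t)+I(\omega;o_t\mid\cG_{t-1},a_t),\\
\Ent(\omega|\cG_{t-1})-\Ent(\omega|\cG_t)&=I(\omega;o_t,y_t\mid\cG_{t-1},a_t)\\
&\le I(\omega;o_t\mid\cG_{t-1},a_t)+I(\omega;y_t\mid\cG_{t-1}).
\end{align*}
The term $I(\omega;o_t|\cG_{t-1},a_t)$ may be large, but it cancels when we subtract:
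\[
\Phi_t-\Phi_{t-1}\le I(\omega;y_t\mid\cG_{t-1})-I(Y_{t-1};o_t\mid\cH_{t-1},a_t).
\]
By \eqref{eq:rad} and $\kappa^2\le1/2$, the first term is at most $2\kappa^2\E v_t$. By \eqref{eq:rad} again, the subtracted term is at least $\frac12\kappa^2\E\|\hM^t-\oM^t\|_{q_t}^2$. Summing over $t$ and using $\Phi_N\ge0$ yields
\begin{equation}\label{eq:pace}
\frac1N\sum_t\E\|\hM^t-\oM^t\|_{q_t}^2\le4\bar v+\frac{8\log|\mathcal J|}{\alpha^2N}.
\end{equation}

\paragraph{Step 3: construction of the surrogate.}
Average the adversary's move at each type:
\[
(\widehat K_x^t,\hat c_x^t)=\E\big[(K_x^t,c_x^t)\mid\cG_{t-1},\mathbf x=x\big].
\]
This move lies in $\cK_x$ by convexity. If the conditioning event is null, use any fixed element of $\cK_x$. Now apply the averaged moves to the true $\mu$:
\[
U^t=\sum_x\mu(x)\widehat K^t_x,\qquad\eta_t=\sum_x\mu(x)\hat c_x^t .
\]
The law of $\mathbf x$ given $(\omega,\cG_{t-1})$ is $\mu$. So the tower property gives
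\[
\E[U^t|\cG_{t-1}]=\E[\widehat K^t_{\mathbf x}|\cG_{t-1}]=\E[K^t_{\mathbf x}|\cG_{t-1}]=\hM^t,
\]
and likewise $\E[\eta_t|\cG_{t-1}]=0$. The functions $x\mapsto\widehat K_x^t[a]$ and $x\mapsto\hat c_x^t$ are bounded by $B$. They are determined by $\cG_{t-1}$, as is $q_t$. The definition of $v_t$ therefore implies
\begin{equation}\label{eq:U}
\E\|U^t-\hM^t\|_{q_t}^2\le B^2\E v_t,\qquad\E\eta_t^2\le B^2\E v_t .
\end{equation}
Let $\tM^t\in\cP_\mu$ be the repair of $U^t$ from Definition~\ref{def:pointwise}(2). Then
\[
\|\tM^t-\oM^t\|_{q_t}\le2|\eta_t|+\|U^t-\hM^t\|_{q_t}+\|\hM^t-\oM^t\|_{q_t}.
\]
By Minkowski's inequality, \eqref{eq:pace} and \eqref{eq:U}, the left side of \eqref{eq:key1} is at most
\[
(3B+2)\sqrt{\bar v}+\sqrt{8\log|\mathcal J|/(\alpha^2N)}.
\]
Since $3B+2\le5B$ and $5\cdot8^{1/4}<9$, \eqref{eq:vbar} proves \eqref{eq:key1}.

Finally, $\E[U^t-M^t|J,\cH_{t-1}]=0$. So the left side of \eqref{eq:key2} is at most $\frac2N\sum_t\E|\eta_t|\le2B\sqrt{\bar v}\le4\eps_N$. \qed

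\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:dec}}

Restrict the $N$-round learner to queries in $\cA$. It then has finitely many deterministic strategies, and every environment is a mixture of deterministic ones. By Lemma~\ref{lem:minimax}, it suffices to give a learner for each finitely supported prior. For regret, the comparator $\pi^\star$ is included in $\omega$.

\paragraph{PAC learning.}
Let $\Alg$ be a $T$-round algorithm with risk at most $\Delta$ in every stationary environment. Let $q(\oM)$ be given by Lemma~\ref{lem:sim}, and let $p(\oM)$ be the law of the output of $\Alg$ on $\oM$. Run the learner of Lemma~\ref{lem:key} with a constant label. Then pick $t\in[N]$ uniformly and output $\hat\pi\sim p(\oM^t)$. Since $\tM^t\in\cP_\mu$, Lemma~\ref{lem:sim} gives, for every realization,
\[
\E_{\pi\sim p(\oM^t)}L(\mu,\pi)\le\Delta+\alpha\sqrt{2T}\,\|\tM^t-\oM^t\|_{q_t}.
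\]
Average over $t$, take expectations, and apply \eqref{eq:key1} with $9\sqrt2<13$.

\paragraph{No-regret learning.}
Let $\Alg$ have average pseudo-regret at most $\Delta$ in every stationary environment. Take $q(\oM)$ from Lemma~\ref{lem:sim} and $J=\pi^\star$. Put $r_t(M)=V^M(\pi^\star)-\E_{\pi\sim q_t}V^M(\pi)$, so that the Bayesian regret in round $t$ is $\E r_t(M^t)$. Applying Lemma~\ref{lem:sim} to the $[0,1]$-valued statistic $\frac1T\sum_sV^{\tM^t}(\pi_s)$ of a run of $\Alg$, we get
\[
r_t(\tM^t)\le\Delta+\alpha\sqrt{2T}\,\|\tM^t-\oM^t\|_{q_t}.
\]
The functional $r_t$ is linear and is determined by $(J,\cH_{t-1})$. Hence \eqref{eq:key2} gives $\frac1N\sum_t\E[r_t(M^t)-r_t(\tM^t)]\le8\eps_N$. Together with \eqref{eq:key1}, this proves the regret bound.

\paragraph{Proof of Corollary~\ref{cor:dec}.}
The first inequality follows by using the pair $(p(\oM),q(\oM))$ from the PAC proof in the definition of the DEC. The second is immediate. For the third, let $\eps=9\eps_T/\sqrt\delta$, and let $(p(\oM),q(\oM))$ attain the infimum in $\dec_\eps$ up to arbitrarily small error. Use the PAC learner above with $N=T$. By \eqref{eq:key1} and Markov's inequality, $\|\tM^t-\oM^t\|_{q_t}\le\eps$ with probability at least $1-\delta$ for a uniform $t$. On this event, the expected loss of $p(\oM^t)$ is at most $\dec_\eps$, up to that error. \qed

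\subsection{Proof of Theorem~\ref{thm:tight}}

Let $\cX=\cZ\cup\{\star\}$, and let all charges be zero. A type $z\in\cZ$ has the single move $\delta_z$. The moves of type $\star$ form the convex set
\[
\cP_\star=\Big\{M\in\Delta(\cZ):\|M\|_2^2\le\frac1{200k}\Big\}.
\]
For large $C$, this set contains the uniform distribution. The null hypothesis is $\mu=\delta_\star$. The alternative is that $\mu$ is supported on at most $k$ points of $\cZ$, in which case $\cP_\mu=\{\mu\}$ and $\|\mu\|_2^2\ge1/k$.

\paragraph{Stationary upper bound.}
Draw $g\in\{\pm1\}^\cZ$ uniformly. Then $\E\langle M,g\rangle^2=\|M\|_2^2$ and $\E\langle M,g\rangle^4\le3\|M\|_2^4$. Under the alternative, the Paley--Zygmund inequality gives $\langle M,g\rangle^2\ge\frac1{2k}$ with probability at least $\frac1{12}$. Under the null, Markov's inequality gives $\langle M,g\rangle^2\ge\frac1{8k}$ with probability at most $\frac1{25}$.

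Using $O(k/\alpha^2)$ rounds, estimate $\langle M,g\rangle$ to within $0.1/\sqrt k$ with probability $0.99$. The absolute value of the estimate exceeds $0.5/\sqrt k$ with probability at least $0.07$ under the alternative, and at most $0.05$ under the null. A constant number of repetitions gives error $0.1$.

\paragraph{Adaptive lower bound.}
Fix a learner. Under the alternative, let $\mu=\frac1k\sum_{i=1}^k\delta_{z_i}$ with $z_1,\dots,z_k$ independent and uniform, and set $\bar\mu_t=\E[\mu|\cH_t]$. Under the null, let the environment play $M^t=\bar\mu_{t-1}$, viewed as a function of the history, until this distribution leaves $\cP_\star$. Afterwards it plays the uniform distribution.

Up to that exit time, $o_t$ has the same conditional law in the two experiments. Under the alternative, $\|\bar\mu_t\|_2^2$ is a submartingale. By Doob's inequality, the total variation distance between the transcripts is therefore at most $200k\,\E\|\bar\mu_N\|_2^2$.

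Changing $z_1$ moves $\mu$ by at most $1/k$ in total variation. By independence of the $z_i$, Lemma~\ref{lem:sdpi} and the chain rule,
\[
I(z_1;\cH_N)\le I(z_1;\cH_N\mid z_2,\dots,z_k)\le4\alpha^2N/k^2\le4c\log|\cZ| .
\]
The set $S=\{z:\bar\mu_N(z)>|\cZ|^{-1/2}\}$ is determined by $\cH_N$ and has at most $|\cZ|^{1/2}$ elements. Fano's inequality gives $\PP(z_1\in S)\le8c+2\log2/\log|\cZ|$. By conditional Jensen's inequality and symmetry,
\begin{align*}
\E\|\bar\mu_N\|_2^2&\le|\cZ|^{-1/2}+\E\sum_{z\in S}\mu(z)^2=|\cZ|^{-1/2}+\E\big[\mu(z_1)\one\{z_1\in S\}\big]\\
&\le|\cZ|^{-1/2}+\frac{\PP(z_1\in S)}k+\frac1{|\cZ|}.
\end{align*}
This is at most $1/(2000k)$ when $C$ is large and $c$ is small. The total variation distance is then at most $0.1$, so the error is at least $0.45$. \qed

\subsection{Verification of Example~\ref{ex:pointwise}}\label{app:examples}

(a) Take the moves $((1-\beta)M_x+\beta M',0)$. All charges vanish, so no repair is needed. The same holds for any convex sets of models.

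(b) Take $\cK_z=\{(K,c):K\in\Delta(\cZ),\ 1-K(z)-\beta\le c\le1\}$. Given moves, let $U=\sum_z\mu(z)K_z$, let $\eta$ be the total charge, and let $w=\sum_z\mu(z)(1-K_z(z))$ be the mass moved. The charges can be chosen to sum to zero exactly when $w\le\beta$. Maximal coupling then gives condition (1). For condition (2), $U$ itself works if $w\le\beta$. Otherwise $\eta\ge w-\beta$, and $\frac\beta wU+(1-\frac\beta w)\mu\in\cP_\mu$ is within $\ell_1$ distance $2(w-\beta)$ of $U$.

(c) Take the moves $(wM_x,w-1)$ with $0\le w\le1/\sigma$. If the total charge is $\eta$, the weights have $\mu$-mean $1+\eta$. Lower them toward $0$, or raise them toward $1/\sigma$, until the mean is $1$. This changes the mixture by $|\eta|$ in $\ell_1$. \qed

\section{Proofs from Section~\ref{sec:contexts}}\label{app:contexts}

The size bounds in Theorem~\ref{thm:contexts} follow by counting bits.

\subsection{Proof of Theorem~\ref{thm:contexts} (1) and (2)}

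The policy that plays $\langle\theta,w\rangle$ on a context with last field $w$ is optimal everywhere. There are $2^m$ such policies, so Exp4 \citep{ACFS} has expected regret $O(\sqrt{mT})$. This proves (2).

For (1), let $\nu$ be the context distribution. The algorithm keeps a set $S$ of solved leaves, initially empty, and a tolerance $\tau$, initially $1$. Until it finds $\theta$, it plays the known label if the leaf field of the context is in $S$, and a uniformly random arm otherwise. After finding $\theta$, it plays optimally.

\paragraph{Estimates.}
For $E\subseteq\cC\times\{0,1\}$, let $W(E)=\sum_{i\notin S:\,\rho_i\in E}\nu(x_i)$. Write $W$ for the value on the whole space, so that the expected regret per round is $W/2$. We have
\[
\E\big[r\,\one\{(x,a)\in E,\ \text{the leaf field of $x$ is not in }S\}\big]=W(E)/2 .
\]
By Hoeffding's inequality, a binary channel estimates $W(E)$ to within $\tau$ in $O(\log(2T)/(\alpha\tau)^2)$ rounds, with failure probability $(2T)^{-2}$. Failures add at most $1$ to the expected regret, so we assume that none occurs.

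Suppose that $W(E)\ge3\tau$ and that some known Boolean function is constant on the records in $E$. One estimate then reveals this constant, because the part of $E$ where the function equals $1$ has weight either $0$ or at least $3\tau$. We call this \emph{reading} a bit from $E$.

\paragraph{Search.}
The algorithm repeats the following search from the root. At a node $v$, it estimates the weights of the subtrees $v0$ and $v1$.
\begin{itemize}
\item If both estimates are at least $4\tau$, it reads $s_v$ from subtree $v1$. From subtree $v0$, it then reads $\theta=c-h(us_v)$, where $(u,c)$ is the ciphertext block for $v$.
\item Otherwise it moves to the child with the larger estimate. This discards weight at most $5\tau$.
\end{itemize}
At a leaf $i$, it estimates the weight of $i$. If the estimate is at least $4\tau$, it reads all of $\rho_i$ and adds $i$ to $S$. Otherwise $W\le5(k+1)\tau$, and it halves $\tau$. Once $|S|=2$, it recovers $\theta$: at the last common ancestor of the two leaves, one record holds the key and the other a ciphertext.

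\paragraph{Regret.}
A search makes $O(k^2)$ estimates, and there are at most two searches for each value of $\tau$. Since $W$ never increases, $W\le10(k+1)\tau$ always holds. The regret incurred at tolerance $\tau$ is thus $O(k^3\log(2T)/(\alpha^2\tau))$. For any $\tau_0>0$, the total regret is
\[
O\Big(\frac{k^3\log(2T)}{\alpha^2\tau_0}+k\tau_0T\Big).
\]
Take $\tau_0=k\sqrt{\log(2T)/T}/\alpha$. Every policy and channel above is computable in time $\mathrm{poly}(k)$. \qed

\subsection{Proof of Theorem~\ref{thm:contexts} (3)}

Draw the secret, the keys and the nonces independently and uniformly. Number the leaves $1,\dots,2^k$ in lexicographic order, and set
\[
\Lambda=\lceil T/2^k\rceil,\qquad p=\min\Big\{1,\frac1{4\alpha\sqrt\Lambda}\Big\}\ \ge\ \frac16\min\Big\{1,\frac{\sqrt{2^k/T}}\alpha\Big\}.
\]
Split time into phases of $\Lambda$ rounds, truncating the last one. In each round of phase $i$, the context is independently $x_i$ with probability $p$, and $\bot$ otherwise. We show that, for every round $t$ in phase $i$,
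\begin{equation}\label{eq:mistake}
\PP\big(\pi_t(x_i)\ne y_i\big)\ge1/5 .
\end{equation}
The expected regret is then at least $pT/5$. Averaging gives a fixed instance and a fixed context sequence with the claimed regret.

\paragraph{Records look random.}
Given $\Xi=(\theta,(s_v)_v)$, the records are independent. Let $D_i$ be the conditional law of $\rho_i$. Let $U_i$ be the \emph{ideal} law, in which all ciphertext blocks and the label are replaced by independent uniform values.

Let $\Sigma_i$ be the keys displayed by leaves $1,\dots,i$. The laws $U_1,\dots,U_i$ depend on $\Xi$ only through $\Sigma_i$. The keys used in the ciphertexts of $\rho_i$ are not in $\Sigma_i$, because all leaves below $v0$ precede all leaves below $v1$.

\begin{lemma}\label{lem:records}
Condition on $\Sigma_i$. For every fixed map $\phi$ from $\cC\times\{0,1\}$ to the unit ball of a Hilbert space,
\[
\E_\Xi\big\|\E_{D_i}\phi-\E_{U_i}\phi\big\|\le\zeta:=(k+1)2^{-m/2}.
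\]
\end{lemma}

\begin{proof}
Replace the ciphertext blocks by uniform ones, one at a time. Consider the block encrypted under $s_v$, and fix $\theta$ and all other keys. The rest of the record is independent of this block and does not involve $s_v$. Averaging over it leaves a function $\psi(u,c)$ of norm at most $1$.

When $s_v=s$, the block has density $\lambda_s(u,c)=2^m\one\{c=\theta+h(us)\}$ with respect to the uniform law. For $s\ne s'$,
\[
\langle\lambda_s,\lambda_{s'}\rangle=2^m\,\PP_u\big(h(u(s-s'))=0\big)=1 .
\]
So the functions $\lambda_s-1$ are orthogonal, with squared norm $2^m-1$. Bessel's inequality, applied in each coordinate of $\psi$, gives $\sum_s\|\E[(\lambda_s-1)\psi]\|^2\le2^m$. Since $s_v$ is uniform over $2^{2m}$ values, this replacement costs at most $2^{-m/2}$ in expectation.

After all ciphertexts are replaced, $\theta$ appears only in $(w,y)$, which has density $1+(-1)^{y+\langle\theta,w\rangle}$. These $2^m$ characters are orthonormal. By the same argument, replacing the label costs at most $2^{-m/2}$.
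\end{proof}

\paragraph{A phase reveals little.}
Fix the history before a phase. Let $P_\rho$ be the law of the transcript of that phase when its record is $\rho=(x,y)$. This is defined for any pair, by giving arm $a$ mean reward $\one\{a=y\}$ on context $x$. Let $P_\bot$ be the law when all contexts are $\bot$. In each round, the laws of the user's data differ by at most $p$ in total variation. Lemma~\ref{lem:sdpi} and iterated conditioning give
\begin{equation}\label{eq:chi}
\Big\|\frac{dP_\rho}{dP_\bot}\Big\|^2_{L^2(P_\bot)}\le(1+4\alpha^2p^2)^\Lambda\le e^{1/4}.
\end{equation}

\paragraph{Hybrid argument.}
Fix $t$ in phase $i$, and let $E_t=\{\pi_t(x_i)\ne y_i\}$. In experiment $j\in\{0,\dots,i\}$, the first $j$ records are ideal and the others are real. We claim that $\PP(E_t)$ changes by at most $\zeta$ between experiments $j-1$ and $j$.

In both experiments, the history before phase $j$ comes from ideal records. Given $\Sigma_j$, it is therefore independent of the rest of $\Xi$. Condition on this history and on $\Sigma_j$.
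\begin{itemize}
\item If $j<i$, then given $\Xi$ the experiments differ only in the law of the transcript of phase $j$. The total variation distance between these laws is at most $\|\E_{D_j}\phi-\E_{U_j}\phi\|_{L^2(P_\bot)}$, where $\phi(\rho)=\frac12\,dP_\rho/dP_\bot$. By \eqref{eq:chi}, Lemma~\ref{lem:records} applies.
\item If $j=i$, apply Lemma~\ref{lem:records} to $\phi(x,y)=P_{(x,y)}(\pi_t(x)\ne y)$.
\end{itemize}
This proves the claim. The total change is at most $2^k\zeta\le1/32$.

In experiment $i$, the label $y_i$ is uniform and independent of $x_i$ and of the earlier phases. If phase $i$ were generated from $P_\bot$, then $E_t$ would have probability exactly $1/2$. By \eqref{eq:chi}, $\TV(P_\rho,P_\bot)\le\frac12\sqrt{e^{1/4}-1}<0.267$. In the real experiment, therefore, $\PP(E_t)\ge\frac12-0.267-\frac1{32}>\frac15$. This proves \eqref{eq:mistake}. \qed

\subsection{Proof of Corollary~\ref{cor:crypto}}

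Let $\cF_k'$ consist of the instances whose keys and nonces are outputs of a pseudorandom function with a $k$-bit seed. An instance is determined by the seed and $\theta$.

For (1), let the types be the functions $f\in\cF'_k$. The moves of type $f$ are the bandit models with reward function $f$ and any context distribution, all with charge zero. Apply Theorem~\ref{thm:upper} with $\cD$ the point masses, $R=(1+r)/2$, and $\Pi^\star$ the $2^m$ parity policies. Here $B=1$ and $\CKL,\log|\Pi^\star|=O(k)$, and Theorem~\ref{thm:contexts}(1) bounds $\Rst_T$.

For (2), we have $T\le2^k$ for large $k$, so $\Lambda=1$ and $p=1/4$. Given oracle access to the keys and nonces, a polynomial-time distinguisher can draw $\theta$, simulate the interaction above, and accept with probability $\Reg(T)/T$. With a truly random oracle, it accepts with probability at least $1/20$ by \eqref{eq:mistake}. With a pseudorandom oracle, it must therefore accept with probability at least $1/20-o(1)$. Averaging completes the proof. \qed

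\section{Proofs from Section~\ref{sec:robust}}\label{app:robust}

\subsection{Proof of Theorem~\ref{thm:robust} (1)}

Given the history and the arm, contamination moves the mean by at most $3\beta/2$. By \eqref{eq:rad}, the divergence from the clean observation is at most $(3\beta/2)^2/(3/4)=3\beta^2$. The chain rule and Pinsker's inequality complete the proof. \qed

\subsection{The graph, and proof of Theorem~\ref{thm:robust} (2a)}

\begin{lemma}\label{lem:graph}
The sets $\Gamma(j)$ and the signs can be chosen so that:

(i) $|\Gamma(J)|\ge(d-2)|J|$ for every set $J$ of at most $n/(50d^4)$ checks, where $\Gamma(J)=\bigcup_{j\in J}\Gamma(j)$;

(ii) at most $4nd^2$ ordered pairs $(j,j')$ have $\Gamma(j)\cap\Gamma(j')\ne\emptyset$;

(iii) $|\Psi(M)|\le2/\sqrt d$ for all $M\in[-1,1]^{2n}$.
\end{lemma}

\begin{proof}
Let the $\Gamma(j)$ be independent uniform $d$-subsets. Reveal the $dr$ neighbors of a set of $r$ checks one at a time. Each repeats an earlier one with conditional probability at most $dr/n$. So (i) fails at size $r\le n/(50d^4)$ with probability at most
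\[
\binom nr\binom{dr}{2r}\Big(\frac{dr}n\Big)^{2r}\le\Big(\frac{e^3d^4r}{4n}\Big)^r\le\Big(\frac{e^3}{200}\Big)^r .
\]
These bounds sum to less than $1/8$. The expected number of pairs in (ii) is at most $n+nd^2$, so (ii) fails with probability at most $1/2$. Fix a graph satisfying both.

Now choose the signs uniformly. For each $M\in\{\pm1\}^{2n}$, Hoeffding's inequality gives $\PP(|\Psi(M)|>2/\sqrt d)\le2e^{-2n}$. Since $4^n\cdot2e^{-2n}<1$, some choice of signs works for all these $M$. Bilinearity extends the bound to the cube.
\end{proof}

Let $M\in\cM_b$ and $M'=(1-\beta)M+\beta c$. Expanding the bilinear form and using (iii),
\[
|\Psi(M')-(1-\beta)^2\Psi(M)|\le\Big(2\beta(1-\beta)\cdot\frac12+\beta^2\Big)\frac2{\sqrt d}=\frac{2\beta}{\sqrt d}.
\]
For $\beta\le10^{-3}$, this gives $b\,\Psi(M')\ge1/(400\sqrt d)$. Pick a uniform edge $(i,j)$, pull both arms, and multiply the two outcomes by $s_{ij}$. The result lies in $\{\pm1\}$ and has mean $\Psi(M')$. The sign of the average of $O(d\log(1/\delta))$ independent repetitions equals $b$ with probability at least $1-\delta$. \qed

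\subsection{Proof of Theorem~\ref{thm:robust} (2b)}

\paragraph{The prior.}
Given $b\in\{\pm1\}$, draw independent uniform values $\xi_i\in[-1,1]$ for the variables. Put $S_j=d^{-1/2}\sum_{i\in\Gamma(j)}s_{ij}\xi_i$. Given the variables, draw the check values $\xi_j\in[-1,1]$ independently, with density
\[
\frac12\Big(1+\frac b2\,\xi_j\sin S_j\Big).
\]
Set $M=\xi/2$. We first show that $M\in\cM_b$ with probability at least $0.98$.

We have $\E[\xi_j\mid\text{variables}]=\frac b6\sin S_j$. For $i\in\Gamma(j)$, write $S_j=u/\sqrt d+S'$ with $u=s_{ij}\xi_i$. Then $S'$ is symmetric and independent of $u$, and $\E S'^2\le1/3$. Using $\sin t\ge5t/6$ on $[0,1]$ and $\cos t\ge1-t^2/2$,
\[
\E[u\sin S_j]=\E[u\sin(u/\sqrt d)]\cdot\E\cos S'\ge\frac5{18\sqrt d}\cdot\frac56 .
\]
Hence $\E[b\,\Psi(M)]\ge\frac1{24}\cdot\frac{25}{108\sqrt d}>0.0096/\sqrt d$.

Next, $\Psi(M)$ is an average of $n$ terms bounded by $1/4$, one for each check. Terms with disjoint neighborhoods are independent, so $\Var\,\Psi(M)\le d^2/(4n)$ by (ii). Chebyshev's inequality gives
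\[
\PP(M\notin\cM_b)\le\frac{d^3}{4n(0.0046)^2}<0.02 .
\]

\paragraph{Exposing arms.}
The adversary keeps an ordered list of \emph{exposed} arms. Between rounds, two invariants hold: every exposed check has all its neighbors exposed, and every unexposed check has at most two exposed neighbors.

When an unexposed arm is pulled, the adversary forms a batch. It starts with that arm, together with its neighbors if the arm is a check. While some other unexposed check has at least three neighbors that are exposed or in the batch, it adds this check and its neighbors. Exposing the whole batch restores the invariants.

Consider any moment in the handling of the first $t$ pulls. Suppose that $t_1$ variables and $t_2$ checks have been added by pulls, and $r$ checks by the three-neighbor rule. The set $J$ of all added checks satisfies $|\Gamma(J)|\le t_1+dt_2+(d-3)r$. As long as $|J|\le n/(50d^4)$, property (i) gives $|\Gamma(J)|\ge(d-2)(t_2+r)$. Hence $r\le t_1+2t_2$ and $|J|\le3t$. Now $J$ grows by one check at a time, and $3t+1\le n/(50d^4)$ for $1\le t\le n/(200d^4)$. So $|J|\le3t$ throughout, and (i) applies to every subset of $J$.

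We next order the batch. For any subset $J'$ of its checks, (i) gives $\sum_{i\in\Gamma(J')}(\deg_{J'}(i)-1)\le2|J'|$. So at most $4|J'|$ edges from $J'$ end at variables with $\deg_{J'}(i)\ge2$. Some check in $J'$ therefore shares at most four neighbors with the rest of $J'$. Place it last and recurse on the others.

Expose the checks in this order, each followed immediately by its unexposed neighbors. If the pulled arm is a variable that is still unexposed, expose it at the end. With this order, \emph{each check has at most $2+4=6$ exposed neighbors when it is exposed}. The order depends only on the sequence of pulled arms.

\paragraph{Each new value is almost uniform.}
We claim that the conditional density $g$ of each newly exposed value, given $b$ and the earlier values, satisfies
\begin{equation}\label{eq:density}
|2g-1|\le3/\sqrt d\qquad\text{on }[-1,1].
\end{equation}
Unexposed checks integrate out of the joint density. The factor of a check whose neighbors are all exposed involves only known values. So, just before a check or a lone variable is exposed, the unexposed variables are independent and uniform. There are three cases.
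\begin{itemize}
\item A lone variable is exactly uniform.
\item For a check $j$, write $S_j=S^0+S'$, where $S^0$ collects the exposed neighbors. Then $|S^0|\le6/\sqrt d$ and $S'$ is symmetric. So $|\E\sin S_j|=|\sin S^0\cdot\E\cos S'|\le6/\sqrt d$, and \eqref{eq:density} follows.
\item For a neighbor $i$ exposed after its check $j$, the density is proportional to $1+\frac b2\xi_j\,\E\sin S_j$. The expectation is over the neighbors that come after $i$, taken independent and uniform. As a function of $\xi_i$, this is at least $1/2$ and varies by at most $1/\sqrt d$. Hence $|2g-1|\le2/\sqrt d$.
\end{itemize}

\paragraph{The contamination.}
When arm $e$ is exposed, let $G$ be the distribution function of $g$, and set $\tilde\xi_e=2G(\xi_e)-1$. Then
\[
\tilde\xi_e-\xi_e=\int_{-1}^{\xi_e}(2g-1)=-\int_{\xi_e}^1(2g-1).
\]
One of these intervals has length at most $1$, so $|\tilde\xi_e-\xi_e|\le3/\sqrt d$ by \eqref{eq:density}. The adversary uses
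\[
c_e^t=\frac{(1-\beta)(\tilde\xi_e-\xi_e)}{2\beta},
\]
which lies in $[-1,1]$ because $\beta\ge2/\sqrt d$. For an arm that is not yet exposed, it computes the value $\tilde\xi_e$ that would result if this arm were pulled now. Thus $c^t$ is fixed before the learner's choice in round $t$, as the protocol requires. Every pull of $e$ returns $\Rad((1-\beta)\tilde\xi_e/2)$.

\paragraph{Indistinguishability.}
Fix the learner's coins and the uniform random variables used to generate the outcomes of pulls. The next arm to be exposed is then a function of the values exposed so far. So the conditional laws computed above remain valid for this adaptive order. By the probability integral transform, the values $\tilde\xi_e$, listed in order of exposure, are independent and uniform on $[-1,1]$ for both values of $b$.

The learner's output is a function of its coins, those uniform variables and this list, and the function does not involve $b$. For uniform $b$, the learner therefore errs with probability $1/2$. The event $M\notin\cM_b$ has probability less than $0.02$. So some $b$, some $M\in\cM_b$ and the corresponding adversary give error probability at least $0.48$. \qed

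\end{document}
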